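# Learning the Smoothness Model: A Universal Algorithm for Distributed Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly-convex-strongly-concave minimax problems whose $N$ components are spread over a network. Each existing method is tuned to one smoothness assumption. We treat all second-moment assumptions at once: a *smoothness model* is a convex constraint on the Gram matrix of the component gradient differences. We propose a self-correcting quadrature resolvent method (SQUARE), which knows only the parameters $L$ and $\mu$ of the global objective and learns which components to query and how to weight them. In every model it needs $\tilde{\mathcal O}((Q+N\sqrt Q)\log(1/\epsilon))$ oracle calls, where $Q$ is an explicit parameter of the model. Every randomized algorithm needs $\Omega(N+Q\log(1/\epsilon))$ calls, even if it is designed for that model. Hence a single algorithm is near-optimal in all models with $Q\ge N^2$. Below this threshold, we show that the term $N\sqrt Q$ is unavoidable when the model is unknown. We also bound the computation rounds at every level of partial participation. For the standard smoothness parameters no learning term arises, and we find that oracle calls and computation rounds cannot always be optimized together.

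## 1 Introduction

We are concerned with the saddle-point problem

$$\min_{x}\max_{y} f(x,y):=\frac1N\sum_{i=1}^m\sum_{j=1}^n f_{i,j}(x,y),\qquad N=mn, \tag{1}$$

where node $i$ of a connected network holds $f_{i,1},\dots,f_{i,n}$. Only the average $f$ is assumed to be strongly-convex-strongly-concave. Such problems arise in robust learning, games and policy evaluation.

On one machine, variance reduction lowers the number of component gradients needed to solve (1) [1, 14]. Over networks, much of the progress has come from changing the smoothness assumption. Mukherjee and Chakraborty [11] and Luo and Ye [10] bound the smoothness of every component. Kovalev et al. [8] use the parameters of the worst node. Chen, Wei, Ye and Luo [4] use only the global parameter $L$ and the mean-squared parameter $\bar L$. Their method DIVERSE makes $\mathcal O((N+\min\{NL,\sqrt N\bar L\}/\mu)\log(1/\epsilon))$ local incremental first-order oracle (LIFO) calls.

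Both [8] and [4] prove matching lower bounds, yet the later method is faster, because optimality is relative to the assumption. The sequence does not end there. In Example A.2 of [4], the large parts of two local functions cancel and every other node holds the global objective itself. The bound of DIVERSE is of order $mL/\mu$, although $L/\mu$ would suffice. Data may contain clusters, near-duplicates or cancellations, and the user rarely knows which. This suggests the following question.

*Is there one algorithm that is optimal under every smoothness assumption, without being told which assumption holds?*

We answer it for all convex second-moment assumptions, up to logarithmic factors. To each model and each number $P$ of nodes that may compute in parallel, we attach a parameter $Q_P$. Omitting $\log(1/\epsilon)$, our results are as follows.

- **A universal algorithm.** Without knowing the model, SQUARE takes $\tilde{\mathcal O}(Q_P+N\sqrt{Q_P/P})$ computation rounds and $\tilde{\mathcal O}(\sqrt\chi L/\mu)$ communication rounds, where $\chi$ is the inverse spectral gap of the network. For $P=1$, computation rounds are LIFO calls (Theorem 3.5).
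- **A lower bound in every model.** Every randomized algorithm takes $\Omega(N/P+Q_P)$ computation rounds, even if it knows the model (Theorem 4.2). Thus SQUARE is near-optimal whenever $Q_P\ge N^2/P$, and in all models at once when $L/\mu\ge N^2/P$.
- **The price of not knowing the model.** For $P=1$, the term $N\sqrt{Q_1}$ is necessary throughout the range in which it dominates (Theorem 4.3).
- **The standard parameters.** For the five smoothness parameters compared in [4], the learning term disappears and $Q_P$ has a closed form. It reveals a new regime, and a trade-off between LIFO calls and computation rounds (Section 5).

These results concern oracle and round complexity. SQUARE uses a coordinating node, whose arithmetic we do not count and do not claim to be polynomial. Our hard instances have very large dimension.

## 2 Preliminaries

We first fix the setting and then discuss earlier work.

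### 2.1 Problem Setup

Write $z=(x,y)$ and $\mathcal I=[m]\times[n]$. For $s\in\mathcal I$ let $g_s=(\nabla_xf_s,-\nabla_yf_s)$. A *rule* is a vector $w\in\mathbb R^N$, and $g_w=\sum_sw_sg_s$. The global operator is $g=g_{\bar w}$, where $\bar w=\mathbf 1/N$. For $z\ne z'$ define the Gram matrix

$$\Gamma(z,z')_{ss'}=\frac{\langle g_s(z)-g_s(z'),\,g_{s'}(z)-g_{s'}(z')\rangle}{\|z-z'\|^2}.$$

**Assumption 2.1.** The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Thus $g$ is $\mu$-strongly monotone. Its zero is denoted by $z^*$.

**Definition 2.2.** A *smoothness model* is a compact convex set $\mathcal C$ of positive semidefinite $N\times N$ matrices such that $\sigma^2I\in\mathcal C$ for some $\sigma>0$, and $0\preceq\Sigma'\preceq\Sigma\in\mathcal C$ implies $\Sigma'\in\mathcal C$. We put $\bar\sigma^2=\max_{\mathcal C}\|\Sigma\|$ and $L^2=\max_{\mathcal C}\bar w^\top\Sigma\bar w$.

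**Assumption 2.3.** We have $\Gamma(z,z')\in\mathcal C$ for all $z\ne z'$, and $\kappa:=L/\mu\ge2$.

In particular, $g$ is $L$-Lipschitz. Let $\Sigma^{(i)}$ be the diagonal block of node $i$. The five parameters of [4] correspond to the constraints

$$\bar w^\top\Sigma\bar w\le L^2,\quad \frac{\operatorname{tr}\Sigma}{N}\le\bar L^2,\quad \frac{\mathbf 1^\top\Sigma^{(i)}\mathbf 1}{n^2}\le L_l^2,\quad \frac{\operatorname{tr}\Sigma^{(i)}}{n}\le\bar L_l^2,\quad \Sigma_{ss}\le L_{\max}^2. \tag{2}$$

Unequal component constants, mean-squared Hessian similarity, similarity within clusters and approximate linear relations among components are also constraints of this kind.

Fix $P\in[m]$. In one *computation round*, at most $P$ nodes make one LIFO call each. Calling every component of a set $S\subseteq\mathcal I$ takes

$$c(S)=\max\Big\{\max_i|S\cap(\{i\}\times[n])|,\ \lceil|S|/P\rceil\Big\}$$

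rounds: list $S$ node by node and deal it cyclically to $c(S)$ rounds. The cost $c(w)$ of a rule is the cost of its support. A *full pass* costs $n_P=\lceil N/P\rceil$.

**Definition 2.4.** For integers $\tau\ge0$, define

$$e_\Sigma(\tau)=\min_{c(w)\le\tau}\sqrt{(w-\bar w)^\top\Sigma(w-\bar w)},\qquad e(\tau)=\max_{\Sigma\in\mathcal C}e_\Sigma(\tau),$$

$$A_P=\max_{\tau\ge0}\,(\tau+1)\,e(\tau),\qquad Q_P=A_P/\mu .$$

The maximum over $\Sigma$ exists by upper semicontinuity. Since $e(0)=L$ and $e(n_P)=0$, we have $\kappa\le Q_P\le n_P\kappa$.

The network has a mixing matrix $W$ as in [4, Assumption 2.4], and $\chi=1/(1-\lambda_2(W))$. By [4, Proposition B.2], some polynomial in $W$ of degree $\mathcal O(\sqrt\chi\log 2m)$ is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$. That matrix has no zero entry, so its degree bounds the diameter. An *exchange*, in which a root node sends requests and collects the answers along a shortest-path tree, therefore takes $\mathcal O(\sqrt\chi\log2m)$ communication rounds. As in [4, Definition 4.1], message sizes are not restricted.

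An *$\epsilon$-solution* is a point with $\|z-z^*\|^2\le\epsilon\|z^*\|^2$, where $\epsilon\le1/100$. The notation $\tilde{\mathcal O}$ hides powers of $\log(N\kappa\bar\sigma/\sigma)$.

Table 1: LIFO calls for problem (1), omitting $\log(1/\epsilon)$.

| Result | Known besides $\mu$ | Class | LIFO calls |
|---|---|---|---|
| Kovalev et al. [8] | $L_l,\bar L_l$ | local parameters | $\mathcal O(N+m\sqrt n\bar L_l/\mu)$ |
| DIVERSE [4] | $L,\bar L$ | global parameters | $\mathcal O(N+\min\{NL,\sqrt N\bar L\}/\mu)$ |
| Theorem 5.1 | $L$ | model (2) | $\tilde{\mathcal O}(N+\min\{NL,\sqrt N\bar L,n\sqrt mL_l\}/\mu)$ |
| Theorem 3.5(a) | $L$ | every model | $\tilde{\mathcal O}(Q_1+N\sqrt{Q_1})$ |
| Theorem 3.5(b) | the model | every model | $\tilde{\mathcal O}(N+Q_1)$ |
| Theorem 4.2 | the model | every model | $\Omega(N+Q_1)$ |
| Theorem 4.3 | $L$ | a family of models | $\Omega(N\sqrt{Q_1})$ |

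### 2.2 Related Work

The closest work is [4], whose lower bounds apply to linear-span methods in one model. Han et al. [7] proved lower bounds for finite-sum minimax problems under mean-squared smoothness, and Zhou [26] studied the optimal complexity of finite-sum monotone inclusions. Diakonikolas [6] exploited unequal component constants. For nonconvex objectives, Peng et al. [15] and Wu et al. [22] obtained lower bounds under individual smoothness, and Tyurin et al. [18] analyzed general prescribed samplings. Wang [20] studied Hessian-similar minimization with capped participation. Each of these works fixes the assumption in advance.

Namkoong et al. [12] and Borsos et al. [2] learn importance-sampling probabilities online, and compete with the best such probabilities. We compete with every algorithm for the model. Carmon and Hinder [3] studied the price of not knowing scalar parameters in stochastic convex optimization.

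We borrow several tools. The quantity $e_\Sigma$ is the average-case quadrature error of information-based complexity [17]. The algorithm uses proximal points [16], nested variance reduction [25], the median trick [13] and weighted majority [9]. Its inner iteration is a many-scale version of the retraction in [1]. Its analysis compares time-shifted trajectories, in the spirit of Zames and Falb [23].

The lower bounds use bilinear chains [24], the Fock-space model of semicircular variables [19], and hidden directions [21]. Chewi et al. [5] reduced general algorithms to Krylov methods by random rotation. Wu et al. [22] combined such rotations with large multiplicities and orthogonal branches, which is close to our construction for diagonal $\Sigma$. Chains whose links are split among components appear in [7, 20].

## 3 Algorithm and Complexity Analysis

SQUARE (Algorithm 2) is an inexact proximal point method. Its subroutine (Algorithm 1) tries to halve the residual of a proximal subproblem. A failed attempt yields evidence against the rules in use.

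### 3.1 Algorithm Design

The method runs in stages $r=\lfloor\log_2\kappa\rfloor,\dots,0$. Stage $r$ uses

$$\lambda=2^{-r}L,\quad J=r+5,\quad M=200J^3,\quad K=2^JM^2,\quad \eta=\frac1{96J^2L},\quad \nu=\lceil18\ln(2K)\rceil .$$

For a center $\bar z$, the operator $F(z)=g(z)+\lambda(z-\bar z)$ is $(\lambda+\mu)$-strongly monotone and $2L$-Lipschitz.

**Corrections.** Level $j\in\{0,\dots,r\}$ has tolerance $\lambda_j=2^{-j}L$ and budget $\tau_j=\lfloor n_P\lambda/\lambda_j\rfloor$. For $j\ge1$ we keep a discrete distribution $\pi_j$ on rules of cost at most $\tau_j$, initially equal to a prior $\pi_j^0$. Define

$$\mathrm{Bad}_j(z,z')=\{w:\ \|g_{w-\bar w}(z)-g_{w-\bar w}(z')\|>\lambda_j\|z-z'\|\}.$$

The *level-$j$ correction* for the pair $(z,z')$ estimates $g(z)-g(z')$. At level $0$ it is zero. At level $j\ge1$, draw $\nu$ independent rules from $\pi_j$ and compute the vectors $g_w(z)-g_w(z')$. Return one that is within $2\lambda_j\|z-z'\|$ of more than half of them, or zero if there is none.

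**Tracking.** Given $\delta>0$, put $\rho_j=\delta/(3J\lambda_j)$. The tracker follows a polygonal path $z^0,z^1,\dots$ and stores pairs $(\tilde z_j,\tilde g_j)$ for $0\le j\le r$, all initially $(z^0,g(z^0))$. At $z^k$, let $\ell\in\{0,\dots,r+1\}$ be least such that, for all $\ell\le j\le r$, the path from $\tilde z_j$ to $z^k$ has length at most $\rho_j$.

- If $\ell=r+1$, compute $\hat g^k=g(z^k)$ by a full pass.
- Otherwise, let $\hat g^k$ be $\tilde g_\ell$ plus the level-$\ell$ correction for $(z^k,\tilde z_\ell)$.

Then reset $(\tilde z_j,\tilde g_j)=(z^k,\hat g^k)$ for all $j<\ell$. By induction, each $\hat g^k$ is an exact value of $g$ plus a chain of corrections from distinct levels.

**Auditing.** To audit one or two estimates, take each correction of level $j\ge1$ that they contain and make a full pass at both points of its pair. The root collects the component gradients, which determine $\mathrm{Bad}_j(z,z')$. If some audited pair has $\pi_j(\mathrm{Bad}_j(z,z'))>1/3$, choose one such pair, halve the weights of its bad rules and renormalize $\pi_j$. We call this an *update*.

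We cannot afford to audit every estimate. Monotonicity tells us which ones to audit. With $\Delta_tz^k=z^k-z^{k-t}$, and likewise for other sequences, Algorithm 1 tests

$$\langle\Delta_th^k,\Delta_tz^k\rangle\ \ge\ \lambda\|\Delta_tz^k\|^2-(\delta_k+\delta_{k-t})\|\Delta_tz^k\|. \tag{3}$$

---

**Algorithm 1** Halve$(z^0,\bar z)$

1. Compute $\hat g^0=g(z^0)$, $G=\|F(z^0)\|$ and $\delta=G/M$. If $G=0$, return $z^0$.
2. Start the tracker. Set $a_j^1=z^0$ for $0\le j\le J$. For $k\le0$ put $z^k=z^0$, $h^k=0$, $\delta_k=G$.
3. For $k=1,\dots,K$:
   - $h^k=\hat g^{k-1}+\lambda(z^{k-1}-\bar z)$
   - $z^k=\big(\sum_{j=0}^J2^{-j}a_j^k-\eta h^k\big)\big/\sum_{j=0}^J2^{-j}$
   - $a_j^{k+1}=a_j^k+2^{-j}(z^k-a_j^k)$ for $0\le j\le J$
   - $\delta_k=\delta+2L\|z^k-z^{k-1}\|$
   - If (3) fails for some $t\in\{1,2,4,\dots,2^J\}$, choose one such $t$. Audit $\hat g^{k-1}$, together with $\hat g^{k-t-1}$ if $k>t$, and return *failure*.
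   - Obtain $\hat g^k$ from the tracker.
4. Let $k\in[K]$ minimize $\|h^k\|$, and compute $F(z^{k-1})$ by a full pass. If its norm is at most $G/2$, return $z^{k-1}$. Otherwise audit $\hat g^{k-1}$ and return *failure*.

---

**Algorithm 2** SQUARE$(L,\mu,\epsilon,P)$

For $r=\lfloor\log_2\kappa\rfloor,\dots,0$, run the following stage. Abandon it as soon as it has made more than $\lambda/\mu$ updates.

1. Set $z=0$, and $\pi_j=\pi_j^0$ for $1\le j\le r$.
2. Repeat $\lceil2(\lambda/\mu)\ln(1/\epsilon)\rceil$ times:
   - Set $\bar z=z$.
   - Repeat $\lceil\log_2(2\kappa)\rceil$ times: call Halve$(z,\bar z)$ until it returns a point, and let $z$ be that point.
3. Output $z$ and stop.

---

**The universal prior.** Unless stated otherwise, $\pi_j^0$ is the equal mixture of the following three distributions, with $\tau=\tau_j$. A rule that is undefined or costs more than $\tau$ is replaced by zero.

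- *Sparse rules.* Choose integers $k,b\ge1$ with probability $2^{-k-b}$. Add $k$ independent vectors, each a uniformly chosen coordinate vector times a uniform element of $\{i2^{-b}:i\in\mathbb Z,\ |i|\le4^b\}$.
- *Component sampling* (for $\tau\ge1$). If $P\tau\le m$, average one uniform component from each of $P\tau$ distinct uniform nodes. Otherwise average $\lfloor P\tau/m\rfloor$ independent uniform components from every node.
- *Node sampling* (for $\tau\ge n$). Average the local means of $\lfloor P\tau/n\rfloor$ independent uniform nodes.

### 3.2 Complexity Analysis

The first lemma is the main step. It assumes nothing about the quality of the estimates, only that they pass tests which the algorithm can evaluate.

**Lemma 3.1.** *Let the vectors $\hat g^k$ be arbitrary. If all tests (3) hold at steps $1,\dots,K'$, where $K'\le K$, then*

$$\sum_{k=1}^{K'}\|z^k-z^{k-1}\|\le\frac{24MG}{\lambda}.$$

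*If $K'=K$, then also $\min_{k\in[K]}\|h^k\|\le0.44\,G$.*

A short path is cheap to track, so an attempt costs few full passes however bad the current rules are.

**Lemma 3.2.** *One call of Algorithm 1 takes $\mathcal O(J^9n_P)$ computation rounds and $\mathcal O(K)$ exchanges. Given the past, it returns a point or makes an update with probability at least $1/2$. For $r=0$ it always returns a point.*

Call a distribution $\mathcal D$ on rules *reliable at level $j$* if $\mathcal D(\mathrm{Bad}_j(z,z'))\le1/10$ for all $z,z'$. The algorithm does not need to know such a distribution.

**Lemma 3.3.** *If $\mathcal D$ is reliable at level $j$ and $\mathcal D\le e^B\pi_j^0$, then $\pi_j$ is updated at most $9B$ times in the stage.*

**Lemma 3.4.** *For any priors, SQUARE stops almost surely and outputs an $\epsilon$-solution. It uses $\tilde{\mathcal O}(\sqrt\chi\kappa\log(1/\epsilon))$ communication rounds in expectation. If no stage with $\lambda\ge\lambda^\circ$ can be abandoned, its expected number of computation rounds is*

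$$\mathcal O\big(n_P(1+\lambda^\circ/\mu)\log^{10}(2\kappa)\log(1/\epsilon)\big).$$

A minimax argument shows that every model has reliable distributions on sparse rules. This gives the main upper bound.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.3 hold for any model $\mathcal C$. SQUARE finds an $\epsilon$-solution in $\tilde{\mathcal O}(\sqrt\chi\kappa\log(1/\epsilon))$ expected communication rounds. Its expected number of computation rounds is bounded as follows.*

*(a) With the universal prior, which does not depend on $\mathcal C$, it is*

$$\tilde{\mathcal O}\Big(\big(Q_P+N\sqrt{Q_P/P}\big)\log(1/\epsilon)\Big).$$

*(b) For every list of $R$ models with global parameter $L$, there are priors for which it is*

$$\tilde{\mathcal O}\big((Q_P+n_P\log 2R)\log(1/\epsilon)\big)$$

*whenever $\mathcal C$ is on the list. The case $R=1$ is that of a known model.*

*Remark* 3.6. In Example A.2 of [4] with $m\ge3$, the rule that queries node 3 alone is exact. For $P=1$ and $\lambda\ge L/m$, it has prior mass $\Omega(1/m)$ at every level. Lemmas 3.3 and 3.4 give $\tilde{\mathcal O}((m+\kappa)\log(1/\epsilon))$ calls, in place of $\mathcal O(m\kappa\log(1/\epsilon))$.

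## 4 The Lower Complexity Bounds

We impose no span condition and let communication be free.

**Definition 4.1.** A *$T$-round algorithm* runs at most $T$ computation rounds and outputs a point. A call $(s,z)$ returns $f_s(z)$ and $g_s(z)$. The calls of a round, and the output, are arbitrary measurable functions of all earlier answers and a random seed. The algorithm *solves* $\mathcal C$ if it outputs an $\epsilon$-solution with probability at least $2/3$ on every instance, of every dimension, that satisfies Assumptions 2.1 and 2.3.

By Markov's inequality, the next two bounds also hold, up to a factor 3, for the expected cost of algorithms that never err.

**Theorem 4.2.** *For every model $\mathcal C$ and every $P\in[m]$, a $T$-round algorithm that solves $\mathcal C$ has*

$$T\ge\max\Big\{n_P,\ \frac{Q_P}{128}\ln\frac1{8\epsilon}\Big\}.$$

**Theorem 4.3.** *Let $P=1$, $1\le d<N$ and $L=3(d+1)\mu$. There is a list of $\binom Nd$ models, each with global parameter $L$, $Q_1\le3(d+1)^2$ and $\bar\sigma/\sigma\le6N^{7/2}$, such that a $T$-round algorithm that solves all of them has $T>Nd/20$.*

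Thus for $P=1$ the learning terms in both parts of Theorem 3.5 are optimal up to logarithmic factors. For $d\approx\sqrt N$ and fixed $\epsilon$, each model on the list can be solved with $\tilde{\mathcal O}(N)$ calls, but one algorithm for all of them needs $\Omega(N^{3/2})$.

## 5 The Standard Smoothness Parameters

Consider model (2) with $L\le L_l$ and $L\le\bar L\le\min\{\bar L_l,L_{\max}\}$. The parameters $L_l,\bar L_l,L_{\max}$ may be infinite. Put

$$\Lambda_P=L+\min\Big\{nL,\sqrt{\tfrac nP}\,\bar L\Big\}+\frac1P\min\big\{NL,\ \sqrt N\bar L,\ n\sqrt m\,L_l\big\}.$$

**Theorem 5.1.** *In this model $A_P=\Theta(\Lambda_P)$. With the universal prior, SQUARE takes $\tilde{\mathcal O}((n_P+\Lambda_P/\mu)\log(1/\epsilon))$ expected computation rounds.*

For $L_l=\infty$, the cases $P=1$ and $P=m$ give the two computation bounds of [4] up to logarithms, without knowledge of $\bar L$. Theorem 4.2 extends the corresponding lower bounds to all randomized algorithms.

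The parameters $\bar L_l$ and $L_{\max}$ do not affect the complexity. The parameter $L_l$ does, through the term $n\sqrt mL_l$. Exploiting it can conflict with parallelism.

**Corollary 5.2.** *Suppose that an algorithm solves model (2) with at most $T$ rounds at $P=m$ and at most $T'$ calls in total. Then $T=\Omega(n\kappa)$ or $TT'=\Omega(n\bar L^2/\mu^2)$.*

For example, let $L_l=L$, $\bar L=\sqrt n\,m^{1/4}L$, $n\ge m^{1/4}$ and $\kappa\ge\sqrt m$. Up to logarithms, the optimal number of calls is $n\sqrt m\,\kappa$ and the optimal number of rounds is $nm^{-1/4}\kappa$. For any single algorithm, $TT'$ exceeds the product of these two values by a factor $\Omega(m^{1/4})$.

## 6 Conclusion

The right way to sample a finite-sum minimax problem can be learned while the problem is being solved. One algorithm matches the complexity of every smoothness model, up to logarithms and an additive term that is unavoidable for LIFO calls. It remains open to reduce the large logarithmic overhead, to replace the coordinator by gossip, and to identify rich families of models that can be learned in polynomial time.

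## Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, in that order.

## A The Proofs for Section 3

### A.1 The Proof of Lemma 3.1

Put $H=2^J=32L/\lambda$. Set $a_j^k=z^0$ for $k\le0$, and let $u_j^k=z^k-a_j^k$. For all $k\le K'$,

$$\sum_{j=0}^J2^{-j}u_j^k=-\eta h^k,\qquad a_j^{k+1}=a_j^k+2^{-j}u_j^k. \tag{4}$$

For a sequence $v$ that vanishes at $k\le0$, write $|v|^2=\sum_{k=1}^{K'}\|v^k\|^2$. Delaying such a sequence does not increase this norm. Let

$$V=|\Delta_1z|,\qquad E=3G\sqrt H+4LV .$$

Fix $t\in\{1,2,4,\dots,H\}$. By (4) and $\Delta_ta_j=\Delta_tz-\Delta_tu_j$,

$$\|\Delta_ta_j^{k+1}\|^2-\|\Delta_ta_j^k\|^2\le2\cdot2^{-j}\langle\Delta_tu_j^k,\Delta_tz^k\rangle-2^{-j}\|\Delta_tu_j^k\|^2 .$$

Sum over $j$ and over $1\le k\le K'$. Since $\Delta_ta_j^1=0$, this gives

$$\sum_j2^{-j}|\Delta_tu_j|^2\le-2\eta\sum_{k=1}^{K'}\langle\Delta_th^k,\Delta_tz^k\rangle .$$

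Because $\delta\sqrt K=G\sqrt H$, the Euclidean norm of $(\delta_k+\delta_{k-t})_{k=1}^{K'}$ is at most $2(\delta\sqrt K+2LV)+G\sqrt t\le E$. The tests (3) and the Cauchy–Schwarz inequality now yield

$$\sum_j2^{-j}|\Delta_tu_j|^2+2\eta\lambda|\Delta_tz|^2\le2\eta E\,|\Delta_tz|. \tag{5}$$

For $t=H$, this gives $|\Delta_Hz|\le E/\lambda$. For $t=2^j$, we have $|\Delta_tz|\le tV$, so it gives $|\Delta_tu_j|\le t\sqrt{2\eta EV}$.

Still with $t=2^j$, (4) shows that $\Delta_tz^k=\Delta_tu_j^k+\frac1t\sum_{i=1}^tu_j^{k-i}$. Applying $\Delta_t$ once more,

$$|\Delta_t^2z|\le3|\Delta_tu_j|\le3t\sqrt{2\eta EV}.$$

We pass from second to first differences as in Marchaud's inequality. The identity $2\Delta_t=\Delta_{2t}+\Delta_t^2$ implies

$$\frac{|\Delta_tz|}{t}\le\frac{|\Delta_{2t}z|}{2t}+\frac{|\Delta_t^2z|}{2t}.$$

Summing over $t=1,2,\dots,H/2$ gives

$$V\le\frac E{\lambda H}+\frac32J\sqrt{2\eta EV}=\frac E{32L}+\sqrt{\frac{3EV}{64L}}\le\frac{7E}{128L}+\frac V2 .$$

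Hence $V\le E/(8L)$. Substituting the definition of $E$, we obtain $V\le3G\sqrt H/(4L)$. The path length is therefore at most $\sqrt KV\le24MG/\lambda$.

Finally, $u_j^k=(1-2^{-j})u_j^{k-1}+\Delta_1z^k$, so $2^{-j}|u_j|\le V$. By (4), $|h|\le(J+1)V/\eta$. If $K'=K$, then, using $J\ge5$,

$$\min_k\|h^k\|\le\frac{|h|}{\sqrt K}\le\frac{72J^2(J+1)}{M}\,G\le0.44\,G.\qquad\square$$

### A.2 The Proof of Lemma 3.2

**Cost.** The tracker visits only points whose tests have passed, so its path has length at most $24MG/\lambda$. It uses level $\ell\ge1$ only when the path since the last reset of $\tilde z_{\ell-1}$ is longer than $\rho_{\ell-1}$, and it then resets $\tilde z_{\ell-1}$. The number of uses of level $\ell$ is thus at most

$$\frac{24MG}{\lambda\rho_{\ell-1}}=\frac{72JM^2\lambda_{\ell-1}}{\lambda}.$$

One use costs at most $2\nu n_P\lambda/\lambda_\ell$ rounds if $\ell\le r$, and $n_P$ rounds if $\ell=r+1$. Since $\nu=\mathcal O(J)$, the total is $\mathcal O(\nu J^2M^2n_P)=\mathcal O(J^9n_P)$. The rest of the call makes at most $4r+2$ full passes. Each tracker step and each full pass needs at most one exchange.

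**A failure exposes a wrong correction.** Call a level-$j$ correction *accurate* if it is within $3\lambda_j\|z-z'\|$ of $g(z)-g(z')$. Level-0 corrections are always accurate. Each pair used at level $j$ has $\|z-z'\|\le\rho_j$. Hence an estimate whose corrections are all accurate has error at most $(r+1)\delta/J\le\delta$.

Suppose that the call fails and all audited corrections are accurate.

- If it fails in Step 3, then $\|h^i-F(z^i)\|\le\delta_i$ for $i\in\{k,k-t\}$. For $i\ge1$ this holds because $F$ is $2L$-Lipschitz, and for $i\le0$ it is the definition of $G$. Strong monotonicity of $F$ then implies (3), a contradiction.
- If it fails in Step 4, Lemma 3.1 gives $\|F(z^{k-1})\|\le0.44G+\delta\le G/2$, again a contradiction.

So every failure audits an inaccurate correction of some level $j\ge1$. In particular, no failure occurs when $r=0$.

**Probability.** If more than half of the $\nu$ drawn rules are not bad, the correction is accurate. Indeed, the vector of each such rule qualifies to be returned, and every qualifying vector is within $2\lambda_j\|z-z'\|$ of one of them.

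Each pair is fixed before its rules are drawn, and $\pi_j$ does not change until the audit. If $\pi_j(\mathrm{Bad}_j(z,z'))\le1/3$, Hoeffding's inequality bounds the probability of an inaccurate correction by $e^{-\nu/18}\le1/(2K)$. There are at most $K$ corrections. With probability at least $1/2$, every inaccurate one therefore has bad mass above $1/3$. On this event a failure causes an update. $\square$

### A.3 The Proof of Lemma 3.3

Suppose that $U$ updates have been made, and that the rule $w$ was bad in $U(w)$ of them. Each update multiplies the unnormalized total weight by at most $5/6$. Reliability gives $\mathbb E_{w\sim\mathcal D}U(w)\le U/10$ for any sequence of pairs. By Jensen's inequality,

$$(5/6)^U\ge\sum_w\pi_j^0(w)2^{-U(w)}\ge e^{-B}\,\mathbb E_{w\sim\mathcal D}2^{-U(w)}\ge e^{-B}2^{-U/10}.$$

Since $\ln(6/5)-(\ln2)/10>1/9$, we get $U\le9B$. $\square$

### A.4 The Proof of Lemma 3.4

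After $\lceil\log_2(2\kappa)\rceil$ halvings from $\bar z$,

$$\|F(z)\|\le\frac{\|g(\bar z)\|}{2\kappa}\le\frac\mu2\|\bar z-z^*\|.$$

Also $F(z^*)=\lambda(z^*-\bar z)$ and $\lambda\ge\mu$. Strong monotonicity gives

$$\|z-z^*\|\le\frac{\|F(z)-F(z^*)\|}{\lambda+\mu}\le\frac{\lambda+\mu/2}{\lambda+\mu}\|\bar z-z^*\|\le\Big(1-\frac\mu{4\lambda}\Big)\|\bar z-z^*\|.$$

A completed stage therefore outputs an $\epsilon$-solution.

In a stage, at most $\mathcal O((\lambda/\mu)\log(2\kappa)\log(1/\epsilon))$ calls of Halve return a point or make an update. By Lemma 3.2, the expected number of all calls is at most twice that bound. Stage $r=0$ is never abandoned, so the algorithm stops almost surely.

The parameter $\lambda$ starts below $2\mu$ and doubles between stages, so its last value is at most $2\max\{\mu,\lambda^\circ\}$. Summing the geometric series gives the bound on computation rounds. Since $K=\mathcal O(J^6L/\lambda)$, each of the $\mathcal O(\log2\kappa)$ stages uses $\tilde{\mathcal O}(\kappa\log(1/\epsilon))$ exchanges in expectation. $\square$

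### A.5 The Proof of Theorem 3.5

Write $A=A_P$. Consider a stage with $\lambda\ge10A/n_P$ and a level $j\ge1$. Put $\tau=\lfloor10A/\lambda_j\rfloor$. Then $\tau\le\tau_j$ and $e(\tau)\le A/(\tau+1)<\lambda_j/10$.

Hence the open sets $\{\Sigma:(w-\bar w)^\top\Sigma(w-\bar w)<\lambda_j^2/100\}$, indexed by rules with $c(w)\le\tau$, cover $\mathcal C$. Take a finite subcover. Apply the minimax theorem to the bilinear game between distributions on these finitely many rules and matrices in $\mathcal C$. It gives a distribution $\mathcal D_j$ with

$$\mathbb E_{w\sim\mathcal D_j}(w-\bar w)^\top\Sigma(w-\bar w)\le\lambda_j^2/100\qquad\text{for all }\Sigma\in\mathcal C. \tag{6}$$

Taking $\Sigma=\Gamma(z,z')$ and using Markov's inequality shows that $\mathcal D_j$ is reliable.

**Part (b).** Let $\pi_j^0$ be the equal mixture of the distributions $\mathcal D_j$ of the $R$ models, using the zero rule for any model with $10A>n_P\lambda$. For the true model, Lemma 3.3 applies with $B=\ln R$. No stage with $\lambda\ge\max\{10A/n_P,\ 9\mu\log_2\kappa\,\ln R\}$ is abandoned. Lemma 3.4 gives the claim.

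**Part (a).** Let $b=\lceil\log_2(2N\kappa\bar\sigma/\sigma)\rceil$. Since $\sigma/\sqrt N\le L\le\bar\sigma$,

$$2^b\ge1+L/\sigma,\qquad \bar\sigma\sqrt N\,2^{-b}\le\mu/2\le\lambda_j/2 .$$

Draw $w\sim\mathcal D_j$. If $\|w-\bar w\|>\lambda_j/(2\sigma)$, replace $w$ by zero. By (6) with $\Sigma=\sigma^2I$, this has probability at most $1/25$. Otherwise round each entry toward zero to a multiple of $2^{-b}$. Call the resulting distribution $\mathcal D_j'$.

For a fixed pair, the error of the original rule exceeds $\lambda_j\|z-z'\|/2$ with probability at most $1/25$. Rounding adds at most $\lambda_j\|z-z'\|/2$. Since $2/25<1/10$, the distribution $\mathcal D_j'$ is reliable.

Its rules cost at most $\tau_j$, have entries of size at most $2^b$, and have at most $k=\lceil10PA/\lambda\rceil$ nonzero entries. Each therefore has universal prior mass at least

$$\tfrac13\,2^{-k-b}\big(N(2\cdot4^b+1)\big)^{-k}.$$

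As $A\ge L\ge\lambda$ and $b\ge\log_2N$, Lemma 3.3 applies with $B=\mathcal O(bPA/\lambda)$. The stage is not abandoned if $9rB\le\lambda/\mu$. We may thus take

$$\lambda^\circ=\mathcal O\Big(A/n_P+\sqrt{PA\mu\,b\log2\kappa}\Big).$$

Lemma 3.4 and $n_P\le2N/P$ finish the proof. $\square$

## B The Proofs for Section 4

### B.1 The Proof of Theorem 4.2

Choose $\Sigma_0\in\mathcal C$ with $\bar w^\top\Sigma_0\bar w=L^2$, and put $\theta=\Sigma_0\bar w/L^2$. Then $\bar w^\top\theta=1$, and the Cauchy–Schwarz inequality gives $\mu^2\theta\theta^\top\preceq\Sigma_0/4$.

**Step 1: a full pass is needed.** For scalar $x,y$ let $f_s=\frac{\mu\theta_s}2(x^2-y^2)-b_sx$. Here $b_s=\varepsilon+\gamma_s-\frac1N\sum_{s'}\gamma_{s'}$, the sign $\varepsilon$ is uniform, and the $\gamma_s$ are independent centered Gaussians with a common variance. The assumptions hold and $z^*=(\varepsilon/\mu,0)$, so an $\epsilon$-solution reveals $\varepsilon$.

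If $T<n_P$, some component is never called. For a fixed seed, the event that $s$ is the first uncalled index and the output has a given sign depends only on $(b_{s'})_{s'\ne s}$. As the variance grows, the laws of this vector under $\varepsilon=\pm1$ approach each other in total variation. Summing over $s$, the success probability is at most $1/2+o(1)$. Hence $T\ge n_P$.

**Step 2: a configuration that cheap rules cannot approximate.** Choose $\Sigma\in\mathcal C$ and $\tau^*$ with $(\tau^*+1)e_\Sigma(\tau^*)=A_P$. Put $\tau=\lfloor\tau^*/2\rfloor<n_P$. Then

$$e_\Sigma(\tau)\le\frac{A_P}{\tau+1}\le2e_\Sigma(\tau^*)\le2e_\Sigma(2\tau).$$

Let $S_0$ be the support of a rule attaining $e_\Sigma(\tau)$. Let $v_s$ be the projection of column $s$ of $\Sigma^{1/2}$ onto the orthogonal complement of the columns in $S_0$. The Gram matrix of the $v_s$ is at most $\Sigma$, and $v=\frac1N\sum_sv_s$ has norm $e_\Sigma(\tau)$. Since $c(S_0\cup S)\le c(S_0)+c(S)$,

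$$(\tau+1)\|v\|\ge\frac{A_P}2,\qquad \operatorname{dist}\big(v,\operatorname{span}\{v_s:s\in S\}\big)\ge\frac{\|v\|}2\quad\text{if }c(S)\le\tau. \tag{7}$$

**Step 3: the instance.** Let $q=\lceil T/(\tau+1)\rceil$ and $\mathcal F=\bigoplus_{t=0}^d(\mathbb R^N)^{\otimes t}$, with $d$ chosen below. Let $C_s$ map $\xi$ to $\xi\otimes v_s$ in degrees below $d$, and vanish in degree $d$. Its transpose contracts the last factor with $v_s$. Put

$$B_s=\tfrac14(C_s+C_s^\top),\qquad a=\|v\|/4,\qquad u_t=(v/\|v\|)^{\otimes t}.$$

Define $\beta\in(0,1)$ by $1/\beta-\beta=\mu/a$. Then $\ln(1/\beta)\le\mu/(2a)$. For $x,y\in\mathcal F$ let

$$f_s(x,y)=\frac{\mu\theta_s}2(\|x\|^2-\|y\|^2)+x^\top B_sy-\frac a\beta\langle u_0,x\rangle .$$

Assumption 2.1 holds. The matrix $B_w=\sum_sw_sB_s$ is symmetric and has norm at most $\|\sum_sw_sv_s\|/2$. The cross terms in $\|g_w(z)-g_w(z')\|^2$ cancel, so

$$w^\top\Gamma(z,z')w\le\mu^2(w^\top\theta)^2+\|B_w\|^2\le\tfrac14w^\top(\Sigma_0+\Sigma)w .$$

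Hence Assumption 2.3 holds.

The vector $\zeta=x^*+\mathrm iy^*$ solves $(\mu I-\mathrm iB_{\bar w})\zeta=(a/\beta)u_0$. We have $B_{\bar w}u_t=a(u_{t-1}+u_{t+1})$, with $u_{-1}=u_{d+1}=0$. Thus $\zeta=\sum_t\zeta_tu_t$ for some scalars $\zeta_t$.

The vector $\sum_{t\le d}(\mathrm i\beta)^tu_t$ solves the same equation up to a residual of norm $a\beta^{d+1}$, and the inverse matrix has norm at most $1/\mu$. So $(\zeta_t)$ tends to $((\mathrm i\beta)^t)$ in $\ell_2$ as $d\to\infty$. Fix $d$ so large that

$$\sum_{t\ge8q}|\zeta_t|^2\ge\tfrac12\beta^{16q}\|z^*\|^2. \tag{8}$$

**Step 4: reachable subspaces.** For sets $S_1,\dots,S_T$ of cost at most one, define $\mathcal M_0=\operatorname{span}\{u_0\}$ and $\mathcal M_k=\mathcal M_{k-1}+\sum_{s\in S_k}B_s\mathcal M_{k-1}$. We claim that for every such schedule,

$$\operatorname{dist}(x^*,\mathcal M_T)^2+\operatorname{dist}(y^*,\mathcal M_T)^2\ge\tfrac14\beta^{16q}\|z^*\|^2. \tag{9}$$

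Pad the schedule with empty sets and divide it into $q$ blocks of $\tau+1$ rounds. Let $E_b$ be the span of the $v_s$ used in the first $\tau$ rounds of block $b$. Let $\Pi_b$ be the orthogonal projection onto $E_b$, with $\Pi_b=0$ for $b>q$.

Call a tensor $h_1\otimes\dots\otimes h_t$ *admissible* if there are labels $b_1\le\dots\le b_t$ in $[q]$ such that $h_i\in E_{b_i}$ whenever $b_{i+1}=b_i$. The operator $C_s$ appends a factor, which we label by the current block, and $C_s^\top$ deletes the last factor. Only the last round of block $b$ can append a factor outside $E_b$. By induction, $\mathcal M_T$ lies in the span of the admissible tensors.

Fix $8q\le t\le d$. For $\omega\in\{0,1\}^{t-1}$ put $k_i=1+\omega_1+\dots+\omega_{i-1}$. Let $\Pi^\omega$ be the tensor product whose last factor is $I$ and whose factor $i<t$ is

$$\Pi_{k_i}\ \text{ if }\omega_i=0,\qquad I-\Pi_{k_i}\ \text{ if }\omega_i=1 .$$

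These projections are mutually orthogonal, because two of them have complementary factors at the first index where their strings differ. Thus $\Pi=\sum_{\omega:\,k_t>q}\Pi^\omega$ is an orthogonal projection.

If $\Pi^\omega$ does not annihilate an admissible tensor, then $b_i\ge k_i$ for all $i$. Indeed, this could first fail at $i+1$ only if $b_{i+1}=b_i=k_i$ and $\omega_i=1$, and then $(I-\Pi_{k_i})h_i=0$. Since $b_t\le q$, the projection $\Pi$ annihilates every admissible tensor of degree $t$.

On the other hand, $\|\Pi u_t\|^2$ is the probability of at least $q$ successes in $t-1$ trials, where trial $i$ succeeds with conditional probability $\|(I-\Pi_{k_i})v\|^2/\|v\|^2$. By (7), this conditional probability is at least $1/4$. The time of the $q$th success has mean at most $4q$, so Markov's inequality gives $\|\Pi u_t\|^2\ge1/2$.

Hence $u_t$ has squared distance at least $1/2$ from the admissible span in degree $t$. Different degrees are orthogonal, so (8) gives (9).

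**Step 5: arbitrary algorithms.** Let $p=\dim\mathcal F$, let $D$ be large, and fix a unit vector $\xi\in\mathbb R^D$. Let $U$ be a Haar orthogonal map of $\mathcal F\otimes\mathbb R^D$, whose elements we view as $p\times D$ matrices. In the instance, replace $B_s$ by $U(B_s\otimes I)U^\top$ and $u_0$ by $U(u_0\otimes\xi)$. The assumptions still hold, and the solution becomes $(U(x^*\otimes\xi),U(y^*\otimes\xi))$.

Fix the seed. The algorithm presents at most $T_0=2mT+2$ vectors, namely the two parts of each query and of the output. We reveal to it the restriction of $U$ to a growing space

$$\mathcal W=\mathcal M\otimes\xi+\mathcal F\otimes Z,$$

starting from $\mathcal M=\mathcal M_0$ and $Z=\{0\}$.

- When a presented vector has a nonzero component $x_\perp$ orthogonal to $U\mathcal W$, reveal $U^\top x_\perp$ and add its row space to $Z$. Then reveal $U$ on the enlarged $\mathcal W$. The presented vector now lies in $U\mathcal W$.
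- After all vectors of round $k$ have been processed, replace $\mathcal M=\mathcal M_{k-1}$ by $\mathcal M_k$ and reveal $U$ on the enlarged $\mathcal W$. Since $\mathcal F\otimes Z$ is invariant under every $B_s\otimes I$, this determines all answers of the round.

Each revelation applies $U$ or $U^\top$ to vectors determined by the past. So, conditionally, $U$ stays uniform among the orthogonal maps with the revealed restriction. In particular, $U^\top x_\perp$ has the direction of a standard Gaussian vector in $\mathcal W^\perp$.

Let $\xi'$ be the component of $\xi$ orthogonal to $Z$. In an orthonormal basis of $Z^\perp$ that begins with $\xi'/\|\xi'\|$, this Gaussian vector is a matrix $[\gamma,X]$. Here $\gamma$ is standard Gaussian in $\mathcal M^\perp$, and $X$ is an independent standard Gaussian $p\times D'$ matrix with $D'\ge D-pT_0-1$. Its row space is orthogonal to $Z$. The squared projection of $\xi'/\|\xi'\|$ onto that row space is

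$$\gamma^\top(\gamma\gamma^\top+XX^\top)^{-1}\gamma\le\gamma^\top(XX^\top)^{-1}\gamma .$$

The left side is below one almost surely, so $\xi'$ stays nonzero. By the inverse Wishart formula $\mathbb E(XX^\top)^{-1}=I/(D'-p-1)$, the right side has mean at most $p/(D'-p-1)$. At the end of the run, therefore,

$$\mathbb E\big(1-\|\xi'\|^2\big)\le\frac{pT_0}{D-pT_0-p-2}.$$

For large $D$, we have $\|\xi'\|^2\ge1/2$ with probability at least $0.9$.

Both parts of the output lie in $U\mathcal W$. Moreover $\operatorname{dist}(x^*\otimes\xi,\mathcal W)=\|\xi'\|\operatorname{dist}(x^*,\mathcal M_T)$, and likewise for $y^*$. By (9), the relative squared error is at least $\beta^{16q}/8$ with probability at least $0.9$.

An algorithm that solves $\mathcal C$ must therefore have $8\epsilon\ge\beta^{16q}\ge\exp(-32q\mu/\|v\|)$. Using $\tau<n_P\le T$ and (7),

$$2T\ge(\tau+1)q\ge\frac{(\tau+1)\|v\|}{32\mu}\ln\frac1{8\epsilon}\ge\frac{Q_P}{64}\ln\frac1{8\epsilon}.\qquad\square$$

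### B.2 The Proof of Theorem 4.3

**The models.** For each $S\subset\mathcal I$ with $|S|=d$, fix an index outside $S$. Let $w^S$ put weight $1-d/N$ on this index and $1/N$ on each element of $S$. Let $\mathcal C_S$ consist of the matrices $\Sigma\succeq0$ with

$$\bar w^\top\Sigma\bar w\le L^2,\qquad (w^S-\bar w)^\top\Sigma(w^S-\bar w)\le\mu^2/N^2,\qquad \Sigma_{ss}\le N^2L^2\ \text{ for all }s .$$

This model contains $L^2\mathbf 1\mathbf 1^\top$ and $(\mu/2N)^2I$, and it has $\bar\sigma\le N^{3/2}L$. Moreover $e(\tau)\le\mu/N$ for $\tau>d$, so $A_1\le(d+1)L$. The stated parameter bounds follow.

**The instance.** Let $u_0,\dots,u_d$ be a uniformly random orthonormal frame in $\mathbb R^D$. Write $x_t=\langle u_t,x\rangle$ and $y_t=\langle u_t,y\rangle$. Put $a=d\mu$, and define $\beta\in(0,1)$ by $1/\beta-\beta=2/d$, so that $\beta\ge e^{-1/d}$. For $1\le t\le d$ define the link

$$\ell_t(z)=x_{t-1}y_t+x_ty_{t-1}+\mathbb 1_{\{t=d\}}\tfrac\beta2(x_d^2-y_d^2).$$

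Let $f_0=\mu(\|x\|^2-\|y\|^2)-(a/\beta)x_0$. Direct substitution shows that $f_0+a\sum_t\ell_t$ has the saddle point $z^*$ given by $x^*+\mathrm iy^*=\sum_t(\mathrm i\beta)^tu_t$.

A random probe would detect a quadratic link, so we switch links off where their coordinates are relatively small. Put

$$R_t=x_{t-1}^2+y_{t-1}^2+x_t^2+y_t^2,\qquad \psi_t=\ln\frac{R_t}{1+\|z\|^2}.$$

By stretching a smooth step function, choose $\varphi:\mathbb R\to[0,1]$ and $0<\delta\le10^{-4}d^{-2}$, both depending only on $d$, such that

- $\varphi=1$ on $[\min_t\psi_t(z^*)-1,\infty)$ and $\varphi=0$ on $(-\infty,\ln3\delta]$;
- $|\varphi'|,|\varphi''|\le\gamma:=1/(36d^2)$.

The function $\phi_t=\varphi(\psi_t)\ell_t$, extended by zero where $R_t=0$, is smooth. We have

$$|\ell_t|\le R_t,\qquad \|\nabla\ell_t\|\le2\sqrt{R_t},\qquad \|\nabla\psi_t\|\le4/\sqrt{R_t},\qquad \|\nabla^2\psi_t\|\le4/R_t .$$

The product rule gives

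$$\|\nabla^2\phi_t-\varphi(\psi_t)\nabla^2\ell_t\|\le(16+16+4)\gamma=d^{-2}. \tag{10}$$

Draw $s_1,\dots,s_d$ independently and uniformly from $\mathcal I$, and set

$$f_s=f_0+Na\sum_{t:\,s_t=s}\phi_t .$$

Any combination of the matrices $\nabla^2\ell_t$ with coefficients in $[0,1]$ has norm at most 3, a positive semidefinite $xx$ block and a negative semidefinite $yy$ block. By (10), the remaining terms in the Hessian of $a\sum_t\phi_t$ have total norm at most $\mu$.

Hence $f$ satisfies Assumption 2.1 and is $L$-smooth, and each $f_s$ is $NL$-smooth. The saddle point is still $z^*$, because all links are fully on near it. If $S\supseteq\{s_1,\dots,s_d\}$, then $g_{w^S}=g$, so the instance belongs to $\mathcal C_S$.

**An idealized run.** Fix the seed and keep a counter $k$, initially zero. At a call $(s,z)$, increase $k$ by one if $k<d$ and $s=s_{k+1}$. Then answer using only the links $t\le k$.

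Before each call, condition on the indices $s_t$, the past and $u_0,\dots,u_k$. The remaining frame vectors are uniform in the orthogonal complement of $u_0,\dots,u_k$. Thus $x_t^2+y_t^2$ has conditional mean at most $\|z\|^2/(D-d)$ for $t>k$. For large $D$, with probability at least $0.99$, all query points and the output satisfy

$$x_t^2+y_t^2\le\delta(1+\|z\|^2)\qquad\text{for all }t>k, \tag{11}$$

where $k$ is the counter when the point is presented. Under (11), each $\phi_t$ with $t\ge k+2$ vanishes near the point. On this event the idealized run coincides with the true run.

When the counter reaches $k$, the index $s_{k+1}$ is uniform and independent of the past. The answers do not depend on it until it is called. So the probability that it is called within the next $uN$ calls is at most $u$. The waiting times, divided by $N$, therefore dominate independent uniform variables on $[0,1]$.

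Put $h=\lfloor d/2\rfloor+1$. If $T\le Nd/20$, the counter reaches $h$ with probability at most

$$\frac{(T/N)^h}{h!}\le(e/10)^h<0.28 .$$

**The error.** With probability at least $0.71$, the output $\hat z$ thus satisfies (11) for all $t\ge h$. We have $1\le\|z^*\|^2\le2d$. The part of $z^*$ in the coordinates $t\ge h$ has squared norm at least $e^{-2}d/2$, so its norm is at least $0.18\|z^*\|$.

If $\hat z$ were an $\epsilon$-solution, then $\|\hat z\|^2\le3d$. By (11), its part in these coordinates would have norm at most $0.02$. This gives $\|\hat z-z^*\|\ge0.16\|z^*\|$, a contradiction. The success probability is therefore at most $0.29$ on some instance. $\square$

## C The Proofs for Section 5

### C.1 The Proof of Theorem 5.1

The model contains $L^2\mathbf 1\mathbf 1^\top$ and $L^2I$. So its global parameter is $L$, and $A_P\ge L$.

**Upper bound on $A_P$.** Apply the two sampling rules of Section 3.1 to any vectors whose Gram matrix lies in the model. Both rules are unbiased and cost at most $\tau$.

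Component sampling has variance at most $2\bar L^2/(P\tau)$. For $P\tau\le m$ this holds because samples from distinct random nodes have nonpositive covariance, and for $P\tau>m$ it follows from independence. Node sampling has variance at most $2nL_l^2/(P\tau)$.

Let $\tilde e(\tau)$ be the least of $L$, $\bar L\sqrt{2/(P\tau)}$ and, when $\tau\ge n$, $L_l\sqrt{2n/(P\tau)}$. Then $e(\tau)\le\tilde e(\tau)$. Compare $\tau\tilde e(\tau)$ with the second term of $\Lambda_P$ when $\tau<n$, and with the third when $n\le\tau\le2N/P$. This gives

$$\tau\,\tilde e(\tau)\le2\Lambda_P\qquad(1\le\tau\le n_P). \tag{12}$$

Hence $A_P\le4\Lambda_P$.

**The algorithm.** If $\lambda\ge16\Lambda_P/n_P$, then $8\Lambda_P/\lambda_j\le\tau_j\le n_P$ at every level. By (12), $\tilde e(\tau_j)\le\lambda_j/4<L$. So one of the two sampling rules is reliable, by Markov's inequality. Lemma 3.3 applies with $B=\ln3$. Lemma 3.4 with $\lambda^\circ=\max\{16\Lambda_P/n_P,\ 10\mu\log_2\kappa\}$ gives the bound.

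**Lower bound on $A_P$.** First take $\Sigma=\alpha^2I$ with $\alpha=\min\{\sqrt NL,\bar L,\sqrt nL_l\}$, which satisfies (2). A rule of cost $\tau=\lfloor N/(2P)\rfloor$ misses at least $N/2$ components, so $e(\tau)^2\ge\alpha^2/(2N)$. Thus $A_P\ge\sqrt N\alpha/(2\sqrt2P)$, a constant times the third term of $\Lambda_P$.

Next take

$$\Sigma=\alpha^2\mathbf 1\mathbf 1^\top+\frac{\bar L^2}2\,I_m\otimes\Big(I_n-\frac1n\mathbf 1\mathbf 1^\top\Big),\qquad \alpha^2=\frac12\min\Big\{L^2,\frac{\bar L^2}{Pn}\Big\},$$

which also satisfies (2). A rule $w$ of cost $\tau=\lfloor n/2\rfloor$ has at most $n/2$ nonzero entries on each node and at most $Pn/2$ in all. With $t=\mathbf 1^\top w$, the Cauchy–Schwarz inequality gives

$$(w-\bar w)^\top\Sigma(w-\bar w)\ge\alpha^2(1-t)^2+\frac{\bar L^2}4\|w\|^2\ge\alpha^2(1-t)^2+\frac{\bar L^2t^2}{2Pn}\ge\frac{\alpha^2}2 .$$

Hence $A_P\ge\frac14\min\{nL,\sqrt{n/P}\,\bar L\}$, a constant times the second term. $\square$

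### C.2 The Proof of Corollary 5.2

After deleting empty rounds, we may assume $T\le T'\le mT$. Put $P=\lceil T'/T\rceil\le2T'/T$. Splitting each round into rounds of at most $P$ calls gives an algorithm with at most $T+T'/P\le2T$ rounds. By Theorems 4.2 and 5.1,

$$T=\Omega\Big(\min\big\{nL,\ \bar L\sqrt{nT/T'}\big\}\big/\mu\Big).$$

The two branches of the minimum give the two alternatives. $\square$
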